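\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Ar}{\operatorname{Ar}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{example}[Theorem]{Example}

\title{A small-gain theorem for multistable feedback systems that are not 2-contracting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-invariant 2-contracting system may have many stable equilibria, yet all its bounded solutions converge. Existing small-gain theorems transfer this property to a feedback loop by proving that the closed loop is again 2-contracting. For weak coupling, this requires one sub-system to contract faster than the other expands, which excludes a fast switch regulated by a slow variable. We show that convergence does not need this requirement. Consider a time-invariant $C^1$ interconnection on a product of closed convex sets. One sub-system is 2-contracting and one-sided Lipschitz, and the other is contracting with an arbitrary rate $d>0$. We give a positive threshold on the loop gain below which every bounded solution converges to an equilibrium, even if the closed loop is not 2-contracting in any metric. The result holds for every $L_p$ norm. For the Euclidean norm the threshold is independent of the dimension and has the optimal order $d^2$ as $d\to0$. We deduce that, given Euclidean contraction bounds on the nodes of a network, weak coupling rules out periodic solutions if and only if every node is 2-contracting and each strongly connected component has at most one non-contracting node. The proof is based on a lower bound for the area spanned by a closed orbit, obtained by applying the Hilbert transform to pieces of trajectories. We also find a sharp threshold when the reduced model is 2-contracting with bounded curl, and apply it to directed networks of FitzHugh-Nagumo neurons.
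\end{abstract}

\section{Introduction}

Switches, memories and decision circuits work because they have more than one stable equilibrium. Standard contraction theory~\cite{Bullo} cannot describe such systems, but 2-contraction can. A system is 2-contracting if its flow shrinks areas exponentially~\cite{Wu}. By results of Smith~\cite{Smith}, Muldowney~\cite{Muld}, and Li and Muldowney~\cite{LM93,LM95}, every bounded solution of a time-invariant 2-contracting system converges to an equilibrium.

To use this for large systems, one needs conditions that can be checked on the sub-systems. Such conditions are known for: (1)~series connections~\cite{Series}; (2)~Lurie systems~\cite{Lurie}; (3)~feedback interconnections of two sub-systems~\cite{Angeli1,OBM}; and (4)~larger networks~\cite{Angeli2}. In particular, Ofir, Bullo and Margaliot~\cite{OBM} proved that a feedback loop is 2-contracting if both sub-systems are 2-contracting, their one-sided Lipschitz constants have a negative sum, and the loop gain is small.

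The requirement on the sum has no counterpart in the standard small-gain theorem, and it is severe. A switch has a saddle, with an unstable eigenvalue $\alpha>0$. If it is weakly coupled to a stable variable with decay rate $d<\alpha$, then the closed loop expands area at this saddle. No choice of metric changes this (see~\cite{MP} for general characterizations by metrics). All the results above establish 2-contraction of the closed loop, so none of them applies. Yet adaptation, recovery and regulation are typically slower than the switch on which they act. Other modular approaches to multistability need a structure that the data in~\cite{OBM} do not provide, namely, an order~\cite{AS} or a uniform splitting of the spectrum~\cite{FS}.

The property of real interest is convergence. This raises the following question: do the constants in~\cite{OBM} yield a small-gain theorem for convergence when the closed loop expands area?

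We answer this in the affirmative, with three results. First, a 2-contracting, one-sided Lipschitz sub-system in feedback with an arbitrarily slow contracting sub-system has only convergent bounded solutions, provided that the loop gain is below a positive threshold (Theorem~\ref{thm:main}). No bound on the norms of the sub-system Jacobians is assumed, and equilibria need not be isolated. Second, we determine exactly which Euclidean node bounds and which graphs guarantee that a weakly coupled network has no periodic solutions (Theorem~\ref{thm:net}). Such networks may contain any number of multistable nodes. Third, if the reduced (quasi-steady-state) model is 2-contracting in the Euclidean norm and has bounded curl, then we obtain a threshold with the best possible constant (Theorem~\ref{thm:curl}).

The starting point of the proof is the least-area argument of~\cite{Muld,LM93}, together with the block form of the 2-additive compound in~\cite{Angeli1,OBM}. The only areas that can grow are the mixed ones, with one direction in each sub-system. We show that a closed orbit bounds a surface that has almost the least area and very little mixed area. The main new tool is a lower bound on the least area in terms of a truncated Douglas integral~\cite{Douglas}, taken in the time parametrization of the orbit. It is proved by mapping each state to a piece of its forward trajectory, and using the Hilbert transform there as a calibration in the sense of~\cite{HL}. The closing lemma is not needed. A related use of closed-up trajectories, for flows that do contract area, appears in~\cite{Games}.

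Throughout, $|\cdot|_p$, $\|\cdot\|_p$ and $\mu_p$ are the $L_p$ vector norm, its induced matrix norm, and its matrix measure, and $|\cdot|:=|\cdot|_2$. The vector of $N$ ones is $1_N$.

Section~\ref{sec:pre} collects background material. The results are stated in Section~\ref{sec:main}, and the two small-gain theorems are proved in Section~\ref{sec:proof}. Section~\ref{sec:app} treats a neural network, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Compound matrices and 2-contraction}
The matrix of all $2\times2$ minors of $A$ is denoted by $A^{(2)}$, and for square $A$ we let $A^{[2]}:=\frac{d}{d\varepsilon}(I+\varepsilon A)^{(2)}|_{\varepsilon=0}$. For vectors $v_1,v_2$, write $v_1\wedge v_2:=[\,v_1\ v_2\,]^{(2)}$. Its Euclidean norm is the area of the parallelogram spanned by $v_1,v_2$. If $\dot v_i=Jv_i$, then $\xi:=v_1\wedge v_2$ satisfies $\dot\xi=J^{[2]}\xi$. A system with Jacobian $J$ is 2-contracting if a matrix measure of $J^{[2]}$ is uniformly negative. At an equilibrium, this forces the sum of any two eigenvalues of $J$ to have a negative real part, and the same is true for state-dependent metrics.

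\subsection{Feedback interconnections}\label{sub:fb}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,z),\qquad \dot z=g(x,z)
\end{equation}
on $\Omega:=\Omega_x\times\Omega_z$, where $\Omega_x\subseteq\R^n$ and $\Omega_z\subseteq\R^m$ are closed and convex, and $n,m\ge2$. We always assume that $f,g$ are $C^1$ near $\Omega$, and that solutions starting in $\Omega$ exist and stay in $\Omega$ for all $t\ge0$. Denote the flow by $\Phi_t$, and the Jacobian by
\[
J=\begin{bmatrix}A&B\\C&D\end{bmatrix}:=\frac{\partial(f,g)}{\partial(x,z)}.
\]
Fix $p\in[1,\infty]$. We consider the following bounds on $\Omega$:
\begin{gather}
\mu_p(A)\le\alpha,\qquad \mu_p(A^{[2]})\le-\eta,\label{eq:Hx}\\
\mu_p(D)\le-d,\qquad \|B\|_p\le\ell_1,\qquad\|C\|_p\le\ell_2,\label{eq:Hz}
\end{gather}
with $\alpha\ge0$ and $\eta,d,\ell_1,\ell_2>0$. Weighted norms are covered by a linear change of coordinates in each sub-system. Let
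\[
\chi:=(n+m)^{|1/2-1/p|}.
\]
Passing from the $L_p$ norm to the Euclidean norm costs a factor of at most $\chi$ in a bound on a linear map of $\R^{n+m}$, and at most $\chi^2$ for its 2-compounds.

For $v_i=(x_i,z_i)$, split $\xi=v_1\wedge v_2$ into the blocks
\[
\xi_0:=x_1\wedge x_2,\quad \xi_1:=x_1\otimes z_2-x_2\otimes z_1,\quad \xi_2:=z_1\wedge z_2 .
\]
We call $\xi_1$ the mixed block. The block formula for $J^{[2]}$ and the norm bounds in~\cite[Section~IV]{OBM} show that, under~\eqref{eq:Hx} and~\eqref{eq:Hz}, solutions of $\dot\xi=J^{[2]}\xi$ satisfy, almost everywhere,
\begin{equation}\label{eq:comp}
\frac{d}{dt}\begin{bmatrix}|\xi_0|_p\\|\xi_1|_p\\|\xi_2|_p\end{bmatrix}\le
\begin{bmatrix}-\eta&2\ell_1&0\\2\ell_2&\alpha-d&2\ell_1\\0&2\ell_2&-2d\end{bmatrix}
\begin{bmatrix}|\xi_0|_p\\|\xi_1|_p\\|\xi_2|_p\end{bmatrix}.
\end{equation}
Here the factors $2^{1/p}$ and $2^{1-1/p}$ of~\cite{OBM} were bounded by $2$. We also used $\mu_p(D^{[2]})\le2\mu_p(D)$, which holds because $D^{[2]}$ is the restriction of the Kronecker sum $D\oplus D$ to antisymmetric tensors. The small-gain theorem of~\cite{OBM} needs the central entry to be negative.

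Two standard consequences of~\eqref{eq:Hz} will be used (see, e.g.,~\cite{Bullo,Cothren}). First, let $(x,z)$ and $(x',z')$ be $C^1$ curves in $\Omega$, with defects $\epsilon:=\dot z-g(x,z)$ and $\epsilon':=\dot z'-g(x',z')$. Then, almost everywhere,
\begin{equation}\label{eq:inc}
\tfrac{d}{dt}|z-z'|_p\le-d|z-z'|_p+\ell_2|x-x'|_p+|\epsilon-\epsilon'|_p .
\end{equation}
Second, by Nagumo's theorem $\Omega_z$ is invariant for $\dot z=g(x,z)$ with $x$ frozen. Hence this contracting system has a unique equilibrium $h(x)\in\Omega_z$. The map $h$ has $L_p$ Lipschitz constant $\ell_2/d$, and is locally the restriction of a $C^1$ map with Jacobian $-D^{-1}C$.

\subsection{Loops and spanning surfaces}
A \emph{loop} is an $L$-periodic Lipschitz curve. Write
\[
v(t)=L^{-1/2}\sum_{\omega\in(2\pi/L)\mathbb Z}\hat v_\omega e^{i\omega t},\qquad \|v\|^2:=\int_0^L|v|^2dt,
\]
so that $\|v\|^2=\sum|\hat v_\omega|^2$. Define the truncated Douglas integral
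\[
Q(v):=\int_0^1\frac{\|v(\cdot+s)-v\|^2}{s^2}\,ds=\sum_\omega q(\omega)|\hat v_\omega|^2,
\]
where $q(\omega):=\int_0^14\sin^2(\omega s/2)s^{-2}ds$. The function $q$ lies between two absolute multiples of
\[
\varpi(\omega):=\min\{\omega^2,|\omega|\}.
\]

A surface \emph{spans} a loop $\gamma$ if it is a Lipschitz map $S$ on the closed unit disc with $S(e^{2\pi it/L})=\gamma(t)$. For a loop $x$ in $\R^n$, let $\Ar(x)$ be the infimum of $\int|\partial_1S\wedge\partial_2S|$ over all spanning surfaces. For a loop $\gamma$ in $\R^n\times\R^m$ and $M\ge1$, let $\A_M(\gamma)$ be the infimum of the \emph{$M$-area}
\[
\int\big(|\xi_0|+M|\xi_1|+M^2|\xi_2|\big),\qquad \xi=\partial_1S\wedge\partial_2S .
\]
These infima have three elementary properties.
\begin{enumerate}
\item They are invariant under time shifts. If a Lipschitz annulus joins two loops, then their infima differ by at most the corresponding area of the annulus.
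\item The surfaces may be restricted to any product of closed convex sets that contains the loop. Indeed, the nearest-point projections act on the two factors separately and are 1-Lipschitz, so they do not increase any $|\xi_i|$.
\item The ruled annulus $(1-s)\gamma(t)+s\gamma'(t)$ has $M$-area at most $3M^2\|\gamma-\gamma'\|(\|\dot\gamma\|+\|\dot\gamma'\|)$.
\end{enumerate}

\subsection{Convergence to a single equilibrium}
The next result is of a well-known type~\cite{Aulbach,LM95}. We include a proof for completeness.

\begin{Lemma}\label{lem:single}
Let $y$ be a bounded solution of a $C^1$ system $\dot y=F(y)$ whose omega limit set $E$ consists of equilibria. If at every point of $E$ the Jacobian has at most one eigenvalue on the imaginary axis, counting multiplicity, then $y$ converges.
\end{Lemma}
\begin{IEEEproof}
Suppose that $E$ is not a point. It is connected, so it has no isolated points, and zero is a simple eigenvalue of the Jacobian everywhere on $E$. Fix $e\in E$. Let $J$ be the Jacobian at $e$, and let $\Pi$ be the spectral projection onto its range. The map $y\mapsto(\Pi F(y),(I-\Pi)y)$ is a chart near $e$, so $\{\Pi F=0\}$ is locally a curve. By connectedness, $E$ contains an arc of this curve. Move $e$ to an interior point of the arc, and redefine $J$ and $\Pi$ accordingly. Now $(I-\Pi)F$ vanishes on $\{\Pi F=0\}$ near $e$, and its differential vanishes at $e$. Hence $(I-\Pi)F=o(|\Pi F|)$ near $e$, and $u:=\Pi F(y(t))$ satisfies $\dot u=Ju+o(|u|)$.

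Since $J$ is hyperbolic on its range, there are a quadratic form $V(u)$ and a ball $U$ around $e$ in which $\dot V\ge|u|^2$ and $|\dot y|\le2|u|$. Choose $b>0$ with $|V|\le b^2|u|^2$. In $U$, the function $\sgn(V)|V|^{1/2}$ increases at a rate of at least $|u|/(2b)$. Thus a piece $y([t_0,t_1])\subset U$ has length at most $4b^2(|u(t_0)|+|u(t_1)|)$. This tends to zero as $t_0\to\infty$, because $F(y(t))\to0$. Since $y$ comes arbitrarily close to $e$ at late times, it eventually stays in $U$ and converges to $e$, a contradiction.
\end{IEEEproof}

\section{Main results}\label{sec:main}

Define
\[
\theta:=\frac{\eta}{\alpha+\eta+d}\in(0,1).
\]

\begin{Theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Suppose that~\eqref{eq:sys} satisfies~\eqref{eq:Hx} and~\eqref{eq:Hz}, and that
\begin{equation}\label{eq:sg}
\ell_1\ell_2<c_0\,\chi^{-33/\theta}\,\theta^2d^2 .
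\end{equation}
Then every bounded solution converges to an equilibrium. For $p=2$, the condition is $\ell_1\ell_2<c_0\theta^2d^2$, in every dimension.
\end{Theorem}

\begin{Remark}
The sign conditions in~\cite{OBM} say that one sub-system, say the $z$ sub-system, is contracting, that the other is 2-contracting, and that the bounds can be chosen with $\alpha<d$. Theorem~\ref{thm:main} removes the last condition. For example, take $\alpha>d$ and
\[
\dot x=\begin{bmatrix}\alpha x_1-x_1^3\\-(\alpha+\eta)x_2\end{bmatrix}-\varepsilon z,\qquad \dot z=\varepsilon x-dz .
\]
The theorem applies for all small $\varepsilon>0$. At the origin there are eigenvalues close to $\alpha$ and $-d$, so the closed loop is not 2-contracting in any metric.
\end{Remark}

The next result shows that the factor $d^2$ is correct, and that the threshold must depend on $\alpha$.

\begin{Proposition}\label{prop:tight}
Let $p=2$ and $\alpha\ge d$. There is a linear system with $n=m=2$ that satisfies~\eqref{eq:Hx} and~\eqref{eq:Hz} with $\ell_1\ell_2<2\theta d^2$, and has a non-constant periodic solution.
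\end{Proposition}
\begin{IEEEproof}
For $\omega>0$, put $s:=\alpha+\eta/2$, $\kappa:=(\omega^2+\alpha^2+\eta(\alpha-d))^{1/2}$, and $\ell:=\eta(\omega^2+d^2)/(s+\kappa)$. Consider
\[
\dot x=\begin{bmatrix}-\eta/2&s+\kappa\\s-\kappa&-\eta/2\end{bmatrix}x-\begin{bmatrix}0\\z_1\end{bmatrix},\qquad
\dot z=\begin{bmatrix}\ell x_1\\0\end{bmatrix}-dz .
\]
The bounds hold with $\ell_1=1$ and $\ell_2=\ell$. The characteristic polynomial is $(\lambda+d)(\lambda+\eta+d)(\lambda^2+\omega^2)$. Since $s+\kappa\ge2\alpha+\eta/2>(\alpha+\eta+d)/2$, we have $\ell<2\theta d^2$ for small $\omega$.
\end{IEEEproof}

Thus, for $p=2$ and $\alpha\ge d$, the critical loop gain lies between $c_0\theta^2d^2$ and $2\theta d^2$. We do not determine the exact power of $\theta$, and we make no attempt to optimize $c_0$.

\subsection{Networks that admit a small-gain theorem}
Fix a directed graph $\mathcal G$ with $N$ nodes, dimensions $n_i\ge2$, and numbers $c_i$ and $c_i^{[2]}\le2c_i$. For $\ell>0$, let $\mathcal N(\ell)$ be the class of $C^1$ networks $\dot y_i=F_i(y)$, $y_i\in\R^{n_i}$, whose Jacobian blocks $J_{ij}:=\partial F_i/\partial y_j$ satisfy everywhere
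\[
\mu_2(J_{ii})\le c_i,\qquad \mu_2(J_{ii}^{[2]})\le c_i^{[2]},\qquad \|J_{ij}\|_2\le\ell\quad(i\ne j),
\]
with $J_{ij}=0$ for $i\neq j$ unless $\mathcal G$ has an edge from $j$ to $i$.

\begin{Theorem}\label{thm:net}
The following statements are equivalent.
\begin{enumerate}
\item For some $\ell>0$, no network in $\mathcal N(\ell)$ has a non-constant periodic solution.
\item $c_i^{[2]}<0$ for all $i$, and no strongly connected component of $\mathcal G$ contains two nodes with $c_i\ge0$.
\end{enumerate}
If they hold, then there is an $\ell>0$ such that, for every network in $\mathcal N(\ell)$, every bounded solution that meets its own omega limit set is constant. If, in addition, $\mathcal G$ is strongly connected, then every bounded solution converges to an equilibrium.
\end{Theorem}

By comparison, 2-contraction of all networks in $\mathcal N(\ell)$ requires $c_i+c_j<0$ for \emph{all} $i\ne j$, as uncoupled diagonal linear nodes show.

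\begin{IEEEproof}
Assume 2). Take a strongly connected component, and freeze the states outside it. Let $x$ be the state of its node with $c_i\ge0$, or of any of its nodes if there is none. Let $z$ collect the remaining nodes of the component. If there are none, append an uncoupled system $\dot z=-z$. Then $\|B\|_2,\|C\|_2\le N\ell$, and $\mu_2(D)$ is bounded by a fixed negative number when $\ell$ is small. Solutions exist for all $t\ge0$, since the vector field is one-sided Lipschitz. Thus Theorem~\ref{thm:main} applies for small $\ell$, independently of the frozen states. This proves the assertion for strongly connected $\mathcal G$.

In general, order the components so that each is driven only by earlier ones, and consider a bounded solution that meets its omega limit set. If the earlier components are constant, then the next one converges. It is also recurrent, so it is constant. Induction proves the remaining assertion, and hence 1).

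Now suppose that 2) fails. Fix $k>\max_i(|c_i|+|c_i^{[2]}|)$. We build a linear network in which, unless stated otherwise, every coordinate is uncoupled and decays at rate $k$. If $c_i^{[2]}\ge0$, then $c_i\ge0$, and we let two coordinates of node $i$ form a harmonic oscillator.

Otherwise, there are two nodes $i\ne j$ in one component with $c_i,c_j\ge0$. Give their first coordinates a decay rate $\varsigma\ge0$. Join these two coordinates by a simple path from $i$ to $j$ through the first coordinates of the intermediate nodes, and by a simple path from $j$ to $i$ through the second coordinates. Give every link the weight $\ell'>0$, except for one link with weight $-\ell'$. This network is in $\mathcal N(\ell')$. If there are $r$ intermediate coordinates, then the characteristic polynomial of the cycle is
\[
(\lambda+\varsigma)^2(\lambda+k)^r+(\ell')^{r+2}.
\]
For small $\omega>0$, take $\varsigma=\omega\tan(\frac r2\arctan\frac\omega k)$. At $\lambda=\sqrt{-1}\,\omega$ the first term is real and negative, and it tends to zero with $\omega$. So there are periodic solutions for arbitrarily small $\ell'$.
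\end{IEEEproof}

\subsection{A sharp threshold under a bound on the curl}
With one more constant we can give the best possible threshold. The \emph{reduced model} is $\dot x=\bar f(x):=f(x,h(x))$. Its Jacobian is $\bar A:=A-BD^{-1}C$, evaluated at $(x,h(x))$.

\begin{Theorem}\label{thm:curl}
Suppose that~\eqref{eq:Hz} holds with $p=2$, and that on $\Omega_x$
\begin{equation}\label{eq:red}
\mu_2(\bar A^{[2]})\le-\bar\eta<0,\qquad\|\bar A-\bar A^T\|_2\le\bar\kappa .
\end{equation}
If
\begin{equation}\label{eq:sharp}
\ell_1\ell_2<d^2\,\frac{\bar\eta}{\sqrt{\bar\eta^2+\bar\kappa^2}},
\end{equation}
then every bounded solution of~\eqref{eq:sys} converges to an equilibrium. Conversely, given any constants for which the two sides of~\eqref{eq:sharp} are equal, there are linear systems with non-constant periodic solutions that satisfy~\eqref{eq:Hz} and~\eqref{eq:red} with constants arbitrarily close to the given ones.
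\end{Theorem}

This may be compared with singular perturbation results for contracting reduced models~\cite{Cothren}.

\section{Proof of the main results}\label{sec:proof}

To prove Theorem~\ref{thm:main}, we close a long piece of a trajectory into a loop and compare $\A_1$ with $\A_M$. The dynamics force $\A_M$ to exceed $\A_1$ by a definite factor, whereas an explicit surface shows that it cannot. It follows that the areas stay bounded as the piece gets longer, and this yields convergence.

\subsection{Closing up a trajectory}
Fix a bounded solution $y$ of~\eqref{eq:sys}. Fix also a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. For large $L$, define an $L$-periodic loop $\gamma=(x,z)$ by
\[
\gamma(t):=\zeta(t)y(t)+(1-\zeta(t))y(t+L),\qquad 0\le t\le L .
\]
It lies in a compact convex subset of $\Omega$, it is $C^2$, and it equals $y$ on $[1,L]$. The set and the $C^2$ bounds do not depend on $L$.

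From now on $x$ and $z$ are the components of $\gamma$, and $\A_M:=\A_M(\gamma)$. The symbol $O(1)$ stands for a quantity that is bounded independently of $L$, and $K$ stands for an absolute constant that may change from line to line. By property~3), changing a loop on a time interval of bounded length changes its least areas by $O(1)$, as long as the positions and speeds remain bounded.

\begin{Lemma}\label{lem:track}
Assume~\eqref{eq:Hz}. For $0<s\le1$, and for every $L$-periodic $C^1$ loop $x'$ in $\Omega_x$,
\begin{align}
\|z(\cdot+s)-z\|&\le\tfrac{\chi\ell_2}{d}\|x(\cdot+s)-x\|+s\,O(1),\label{eq:tr1}\\
\|z-h(x')\|&\le\tfrac{\chi\ell_2}{d}\|x-x'\|+\tfrac{\chi\ell_2}{d^2}\|\dot x'\|+O(1).\label{eq:tr2}
\end{align}
\end{Lemma}
\begin{IEEEproof}
The defect $\epsilon$ of $\gamma$ vanishes on $[1,L]$, and $\|\epsilon\|,\|\dot\epsilon\|=O(1)$. Multiply~\eqref{eq:inc} by $|z-z'|_p$, integrate over a period, and apply the Cauchy-Schwarz inequality. For~\eqref{eq:tr1}, take $(x',z')=\gamma(\cdot+s)$. For~\eqref{eq:tr2}, take $z'=h(x')$, for which $|\epsilon'|_p=|\dot z'|_p\le(\ell_2/d)|\dot x'|_p$. Converting to Euclidean norms gives the factor $\chi$.
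\end{IEEEproof}

Until the end of Section~\ref{sub:pf}, we assume~\eqref{eq:Hx}, \eqref{eq:Hz} and~\eqref{eq:sg}, with $c_0\le1$. Rescaling time and $z$ leaves $\theta$ and $\ell_1\ell_2/d^2$ unchanged, so we may take
\[
\alpha+\eta+d=1,\qquad\ell_1=1,\qquad\ell_2=:\ell\le1 .
\]
Then $\theta=\eta$ and $\mu_p(J)\le2$. Hence
\begin{equation}\label{eq:lip}
\|D\Phi_t\|_2\le\chi e^{2t}\quad\text{on }\Omega,\text{ for } t\ge0 .
\end{equation}

\subsection{Contraction with a decreasing weight}
The growth of the mixed block can be offset by lowering its weight.

\begin{Lemma}\label{lem:decay}
If $M\ge1$ and $4M\ell\le\eta$, then
\[
\A_1\le\chi^2M^{-\eta/8}\A_M+O(1).
\]
\end{Lemma}
\begin{IEEEproof}
Let $\lambda(t):=Me^{-4t}$ for $0\le t\le t_*:=\frac14\ln M$. Along a solution of $\dot\xi=J^{[2]}\xi$, put $V:=|\xi_0|_p+\lambda|\xi_1|_p+\lambda^2|\xi_2|_p$. By~\eqref{eq:comp}, $\dot V$ is at most the sum of these three terms multiplied, respectively, by
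\[
-\eta+2\ell\lambda,\qquad \tfrac2\lambda+\alpha-d+2\ell\lambda-4,\qquad \tfrac2\lambda-2d-8 .
\]
Since $1\le\lambda\le M$, each coefficient is at most $-\eta/2$. Thus $V(t_*)\le M^{-\eta/8}V(0)$.

Consequently, if a surface $S$ in $\Omega$ spans $\gamma$, then the $1$-area of $\Phi_{t_*}\circ S$ is at most $\chi^2M^{-\eta/8}$ times the $M$-area of $S$. The surface $\Phi_{t_*}\circ S$ spans $\Phi_{t_*}\circ\gamma$, which equals $\gamma(\cdot+t_*)$ on $[1,L-t_*]$. The claim follows.
\end{IEEEproof}

\subsection{A lower bound on the spanning area}
A general loop can be long and still bound no area, for instance by retracing itself. The next lemma shows that an orbit cannot do this. Write $e_\omega(r):=e^{i\omega r}$.

\begin{Lemma}\label{lem:cal}
Let $w$ be an even probability density on $[-T,T]$, with $T\le1/2$. Let $H$ be a self-adjoint operator on $L^2(w\,dr;\mathbb C)$ with $\|H\|\le1$ that anticommutes with complex conjugation. Define the even function $m_H(\omega):=\omega\langle He_\omega,e_\omega\rangle$. Then
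\begin{equation}\label{eq:cal}
\tfrac12\sum_\omega m_H(\omega)|\hat x_\omega|^2\le\chi^2e^{8T}\A_1+O(1).
\end{equation}
If $H1=0$, then~\eqref{eq:cal} remains true with $\Ar(w*x)$ added to its left-hand side.
\end{Lemma}
\begin{IEEEproof}
The operator $\mathcal J:=iH$ is real and skew-adjoint. Let it act on each coordinate in $\mathcal H:=L^2(w\,dr;\R^n)$. Define $\Lambda:\Omega\to\mathcal H$ by letting $\Lambda(y_0)(r)$ be the $x$-component of $\Phi_{T+r}(y_0)$. This map is $C^1$, and $G:=D\Lambda$ satisfies $\|G\|\le\chi e^{4T}$ by~\eqref{eq:lip}.

We claim that, for all $v_1,v_2\in\R^{n+m}$,
\begin{equation}\label{eq:wirt}
|\langle\mathcal JGv_1,Gv_2\rangle|\le\chi^2e^{8T}|v_1\wedge v_2| .
\end{equation}
Under a linear change of the pair $v_1,v_2$, both sides are multiplied by the modulus of its determinant. So it is enough to check orthonormal pairs, for which~\eqref{eq:wirt} is clear.

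Let $\mathbb E$ be the orthogonal projection of $\mathcal H$ onto the constants. If $H1=0$, then $|\mathbb EGv_1\wedge\mathbb EGv_2|$ may be added to the left-hand side of~\eqref{eq:wirt}. Indeed, this term scales in the same way, and the sum is at most
\[
|\mathbb EGv_1||\mathbb EGv_2|+|(I-\mathbb E)Gv_1||(I-\mathbb E)Gv_2|\le|Gv_1||Gv_2| .
\]

Now let $S$ span $\gamma$ in $\Omega$, and put $Y:=\Lambda\circ\gamma$. By Stokes' theorem,
\[
\tfrac12\int_0^L\langle\mathcal JY,\dot Y\rangle dt=\int\langle\mathcal JG\partial_1S,G\partial_2S\rangle .
\]
By~\eqref{eq:wirt}, this is at most $\chi^2e^{8T}$ times the $1$-area of $S$. For $t\in[1,L-1]$ we have $Y(t)=Y_0(t):=x(t+T+\cdot)$. Replacing $Y$ by $Y_0$ therefore changes the left-hand side by $O(1)$, and Parseval's identity gives
\[
\int_0^L\langle\mathcal JY_0,\dot Y_0\rangle dt=\sum_\omega m_H(\omega)|\hat x_\omega|^2 .
\]
This proves~\eqref{eq:cal}. For the last assertion, note that the surface $\mathbb E\Lambda\circ S$ spans $\mathbb EY$, which equals $(w*x)(\cdot+T)$ on $[1,L-1]$. Its area is the integral of the term that was added to~\eqref{eq:wirt}.
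\end{IEEEproof}

\begin{Proposition}\label{prop:douglas}
$Q(x)\le2\pi e^4\chi^2\A_1+O(1)$.
\end{Proposition}
\begin{IEEEproof}
Take $w=1$ on $[-\frac12,\frac12]$. Let $H$ extend a function by zero, multiply its Fourier transform by the sign of the frequency, and restrict the result to $[-\frac12,\frac12]$. For $\omega>0$, Plancherel's theorem gives
\[
m_H(\omega)=\frac{\omega}{2\pi}\int_{-\omega}^{\omega}\frac{4\sin^2(\nu/2)}{\nu^2}\,d\nu=\frac{q(\omega)}{\pi}.
\]
Now apply Lemma~\ref{lem:cal}.
\end{IEEEproof}

\subsection{A spanning surface with small mixed area}
We would like to push $\gamma$ onto the graph of $h$ and span it there, since this graph is nearly parallel to the $x$-space. Doing so directly costs a mixed area of about $\int|\dot x||z-h(x)|dt$, which is too large if $x$ rotates quickly. We therefore smooth the loop first. The next lemma shows that this can be done with almost no waste of area.

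\begin{Lemma}\label{lem:smooth}
Let $0<\delta\le1/4$. There are an even probability density $w$ on $[-\delta,\delta]$ and a quadratic form $E$ on loops, with $0\le E\le KQ$, such that, writing $\bar v:=w*v$,
\begin{align}
\|\dot{\bar v}\|&\le K\delta^{-1}Q(v)^{1/2}\quad\text{for every loop }v,\label{eq:s1}\\
\A_M&\le\A_M(\bar\gamma)+\big(E(x)^{1/2}+ME(z)^{1/2}\big)^2,\label{eq:s2}
\end{align}
and
\begin{equation}\label{eq:s3}
E(x)+\Ar(\bar x)\le\chi^2(1+K\delta)\A_1+O(1).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
\emph{The density.} Let $\tau:=\delta^2$, and let $P(r):=\tau/(\pi(\tau^2+r^2))$ be the Poisson kernel, so that $\int e_\omega P=e^{-\tau|\omega|}$. Its tail mass $\beta:=\int_{|r|>\delta}P$ is at most $2\delta/\pi\le1/6$. Let $w:=P/(1-\beta)$ on $[-\delta,\delta]$, and put
\[
k(\omega):=\int e_\omega w,\qquad\rho(\omega):=k(\omega)-e^{-\tau|\omega|}.
\]
Both functions are real and even, so we take $\omega>0$ in the estimates below.

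The total variation of $w$ on $\R$ is $2w(0)\le1/\tau$. Hence $|k(\omega)|\le\min\{1,1/(\tau\omega)\}$, so $\omega^2k^2\le\varpi/\tau$. This gives~\eqref{eq:s1}. Also,
\[
(1-\beta)\rho=\int_{|r|>\delta}(1-\cos\omega r)P\,dr-\beta(1-e^{-\tau\omega}).
\]
The two terms on the right both lie in $[0,\min\{\tau\omega,2\beta\}]$, so
\begin{equation}\label{eq:rho}
|\rho(\omega)|\le2\min\{\tau\omega,\delta\}\le2\delta\min\{\omega,1\}.
\end{equation}

\emph{The annulus.} For $0\le s\le\tau$, let $b_0(s):=1$ and
\[
b_\omega(s):=e^{-s|\omega|}+\rho(\omega)\frac{\sinh s\omega}{\sinh\tau\omega},\qquad\omega\ne0 .
\]
Multiplying each $\hat v_\omega$ by $b_\omega(s)$ defines an annulus from $v$ to $\bar v$. Let $E(v)$ be one half of the integral of its squared gradient in $(s,t)$. Then $E(v)=\frac12\sum\mathsf e(\omega)|\hat v_\omega|^2$, where
\begin{align*}
\mathsf e(\omega)&=\int_0^\tau(b_\omega'^2+\omega^2b_\omega^2)\,ds\\
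&=\omega(1-k^2)+\int_0^\tau(b_\omega'+\omega b_\omega)^2ds\\
&=\omega(1-k^2)+\frac{2\omega\rho^2}{1-e^{-2\tau\omega}} .
\end{align*}
The last term is at most $\rho^2(2\omega+1/\tau)$, so~\eqref{eq:rho} yields
\begin{equation}\label{eq:e}
\mathsf e(\omega)\le\omega(1-k^2)+6\delta\varpi(\omega).
\end{equation}
Since $1-k^2\le\min\{1,2\delta\omega\}$, this implies $E\le KQ$.

Let $(X,Z)$ be the annulus from $\gamma$ to $\bar\gamma$. Its three blocks $|\xi_0|,|\xi_1|,|\xi_2|$ are at most $\frac12|\nabla X|^2$, $|\nabla X||\nabla Z|$ and $\frac12|\nabla Z|^2$. The Cauchy-Schwarz inequality gives~\eqref{eq:s2} when $\gamma$ is a trigonometric polynomial. The general case follows by taking partial Fourier sums and using property~3).

\emph{The calibration.} In $L^2(P\,dr)$, let $\psi_\omega:=e_\omega-e^{-\tau|\omega|}$. If $\omega>0>\omega'$, then
\[
\langle\psi_\omega,\psi_{\omega'}\rangle=e^{-\tau|\omega-\omega'|}-e^{-\tau|\omega|}e^{-\tau|\omega'|}=0 .
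\]
Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto the closed spans of the $\psi_\omega$ with $\omega>0$ and $\omega<0$. Their ranges are orthogonal, and complex conjugation exchanges them.

Define $U:L^2(w\,dr)\to L^2(P\,dr)$ by $Uv:=(1-\beta)^{-1/2}(v-\int vw)$ on $[-\delta,\delta]$, and $Uv:=0$ elsewhere. Then $\|U\|\le1$ and $U1=0$. So $H:=U^*(\Pi_+-\Pi_-)U$ satisfies all the assumptions of Lemma~\ref{lem:cal} with $T=\delta$, including $H1=0$.

We have $\|Ue_\omega\|^2=1-k^2$. The function $(1-\beta)^{1/2}Ue_\omega-\psi_\omega$ equals $-\rho$ on $[-\delta,\delta]$ and $-\psi_\omega$ elsewhere. Moreover,
\[
\int_{|r|>\delta}|\psi_\omega|^2P\le\min\{1-e^{-2\tau\omega},4\beta\}\le4\delta\min\{\omega,1\}.
\]
Together with~\eqref{eq:rho}, this shows that $\|(I-\Pi_+)Ue_\omega\|^2\le K\delta\min\{\omega,1\}$ for $\omega>0$. Therefore
\begin{align*}
m_H(\omega)&\ge\omega\big(\|Ue_\omega\|^2-2\|(I-\Pi_+)Ue_\omega\|^2\big)\\
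&\ge\omega(1-k^2)-K\delta\varpi(\omega).
\end{align*}
Comparing with~\eqref{eq:e} gives $\mathsf e\le m_H+K\delta\varpi$. By Lemma~\ref{lem:cal},
\[
E(x)+\Ar(\bar x)\le\chi^2e^{8\delta}\A_1+K\delta Q(x)+O(1),
\]
and Proposition~\ref{prop:douglas} now gives~\eqref{eq:s3}.
\end{IEEEproof}

\begin{Proposition}\label{prop:upper}
There is an absolute constant $K_1\ge1$ such that, if $M\ge1$ and $\delta:=(M\chi\ell)^{1/2}/d\le1/4$, then
\[
\A_M\le\chi^2(1+K_1\delta)\A_1+O(1).
\]
\end{Proposition}
\begin{IEEEproof}
Write $Q:=Q(x)$, and use Lemma~\ref{lem:smooth} with this $\delta$. Since $d\le1$, the Euclidean Lipschitz constant of $h$ is at most $\chi\ell/d\le\delta^2/M$. By~\eqref{eq:tr1} and Minkowski's inequality,
\begin{equation}\label{eq:Qz}
MQ(z)^{1/2}\le\delta^2Q^{1/2}+O(1).
\end{equation}

Let $\tilde x(t)$ be the average of $x$ over $[t-\frac12,t+\frac12]$. Convolution with a probability density on $[-\frac12,\frac12]$ changes $\hat v_\omega$ by at most $\min\{|\omega|,2\}|\hat v_\omega|$, so it changes $v$ by at most $KQ(v)^{1/2}$ in norm. Thus $\|x-\tilde x\|$ and $\|x-\bar x\|$ are at most $KQ^{1/2}$, and $\|z-\bar z\|\le KQ(z)^{1/2}$. Also, $\|\dot{\tilde x}\|=\|x(\cdot+1)-x\|\le KQ^{1/2}$. Put
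\[
u:=\bar z-h(\bar x)=(\bar z-z)+(z-h(\tilde x))+(h(\tilde x)-h(\bar x)).
\]
Applying~\eqref{eq:tr2} with $x'=\tilde x$ to the middle term gives
\begin{equation}\label{eq:u}
M\|u\|\le K\delta^2Q^{1/2}+O(1).
\end{equation}

We span $\gamma$ in three steps. In the first two, terms of the form $Q^{1/2}O(1)$ are bounded by $\delta Q+O(1)$.

First, pass from $\gamma$ to $\bar\gamma$. By~\eqref{eq:s2} and~\eqref{eq:Qz}, this costs at most $E(x)+K\delta Q+O(1)$.

Second, pass from $(\bar x,\bar z)$ to $(\bar x,h(\bar x))$ along the annulus $(\bar x,\bar z-su)$, $0\le s\le1$. On this annulus $\xi_0=0$, $|\xi_1|=|u||\dot{\bar x}|$, and $|\xi_2|\le|u|(|\dot{\bar z}|+\delta^2|\dot{\bar x}|/M)$. By~\eqref{eq:s1}, \eqref{eq:Qz} and~\eqref{eq:u}, its $M$-area is at most
\[
M\|u\|\big(2\|\dot{\bar x}\|+M\|\dot{\bar z}\|\big)\le K\delta Q+O(1).
\]

Third, let $X$ span $\bar x$ in $\Omega_x$, and use the surface $(X,h\circ X)$. On it $M|\xi_1|\le\sqrt2\,\delta^2|\xi_0|$ and $M^2|\xi_2|\le\delta^4|\xi_0|$. Taking the infimum over $X$, this step costs at most $(1+\delta^2)^2\Ar(\bar x)$.

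Adding the three costs gives
\[
\A_M\le(1+\delta^2)^2\big(E(x)+\Ar(\bar x)\big)+K\delta Q+O(1).
\]
The result follows from~\eqref{eq:s3} and Proposition~\ref{prop:douglas}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:pf}
Take $c_0:=1/(288K_1^2)$ and $M:=2\chi^{32/\eta}$. By~\eqref{eq:sg},
\[
\delta^2=\frac{M\chi\ell}{d^2}<2c_0\eta^2,
\]
so $K_1\delta<\eta/12$. In particular, $\delta\le1/4$ and $4M\ell\le\eta$. Lemma~\ref{lem:decay} and Proposition~\ref{prop:upper} give
\[
\A_1\le2^{-\eta/8}(1+\eta/12)\A_1+O(1).
\]
Since $2^{\eta/8}>1+\eta/12$, we get $\A_1=O(1)$. By Proposition~\ref{prop:douglas} and~\eqref{eq:Qz}, $Q(\gamma)=O(1)$. Letting $L\to\infty$ yields
\begin{equation}\label{eq:fin}
\int_1^\infty\!\!\int_0^1|y(t+s)-y(t)|^2\,ds\,dt<\infty .
\end{equation}
If $y(t_j)\to e$ with $t_j\to\infty$, then $y(t_j+t)\to\Phi_t(e)$ uniformly for $t\in[0,2]$. By~\eqref{eq:fin}, $\Phi_{t+s}(e)=\Phi_t(e)$ for $s,t\in[0,1]$. Thus every omega limit point is an equilibrium.

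It remains to verify the spectral assumption of Lemma~\ref{lem:single}. Suppose that, at an equilibrium $e\in\Omega$, the matrix $J(e)$ has at least two eigenvalues on the imaginary axis. Then there are real matrices $J'$, arbitrarily close to $J(e)$, with a pair of non-zero imaginary eigenvalues. Indeed, either $J(e)$ has such a pair itself, or it acts on some invariant plane as $\left[\begin{smallmatrix}0&j\\0&0\end{smallmatrix}\right]$ with $j\in\{0,1\}$. In the second case, replace this block by $\left[\begin{smallmatrix}0&j+\varepsilon\\-\varepsilon&0\end{smallmatrix}\right]$.

The inequality~\eqref{eq:sg} is strict, so for $J'$ close to $J(e)$ the linear system $\dot y=J'y$ on $\R^{n+m}$ satisfies the assumptions of the theorem with slightly modified constants. It has a non-constant periodic solution, which contradicts~\eqref{eq:fin}. Hence Lemma~\ref{lem:single} applies, and this completes the proof.\hfill$\blacksquare$

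\subsection{Proof of Theorem~\ref{thm:curl}}
We use the same loop $\gamma$, without rescaling. Let $u:=\dot x-\bar f(x)$. By~\eqref{eq:tr2} with $x'=x$,
\begin{equation}\label{eq:lag}
\|u\|\le\ell_1\|z-h(x)\|+O(1)\le\frac{\ell_1\ell_2}{d^2}\|\dot x\|+O(1).
\end{equation}

Fix $L$, and consider surfaces in the convex hull of the loop $x$. On this compact set, the map $\mathrm{id}+\varepsilon\bar f$ multiplies areas by at most $1-\varepsilon\bar\eta+o(\varepsilon)$. The ruled annulus between $x+\varepsilon\bar f(x)$ and $x(\cdot+\varepsilon)$ has area $\varepsilon\int_0^L|u\wedge\dot x|dt+o(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives
\[
\bar\eta\Ar(x)\le\int_0^L|u\wedge\dot x|\,dt .
\]
As in~\cite{BvdD}, we apply Stokes' theorem to the circulation of the vector field. This gives $\int_0^L\bar f(x)^T\dot x\,dt\le\bar\kappa\Ar(x)$. Since $(u^T\dot x)^2+|u\wedge\dot x|^2=|u|^2|\dot x|^2$, we obtain
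\[
\|\dot x\|^2\le\int_0^L\Big(u^T\dot x+\frac{\bar\kappa}{\bar\eta}|u\wedge\dot x|\Big)dt\le\frac{\varrho}{\bar\eta}\|u\|\,\|\dot x\|,
\]
where $\varrho:=(\bar\eta^2+\bar\kappa^2)^{1/2}$. By~\eqref{eq:lag} and~\eqref{eq:sharp}, $\|\dot x\|=O(1)$. Letting $s\to0$ in~\eqref{eq:tr1} gives $\|\dot z\|=O(1)$, and~\eqref{eq:fin} follows. At an equilibrium $z=h(x)$, and $A-BD^{-1}C$ depends continuously on $J$. So the rest of the argument in Section~\ref{sub:pf} applies without change.

For the converse, consider
\begin{align*}
\dot x&=\begin{bmatrix}0&\bar\kappa\\0&-\bar\eta\end{bmatrix}x+\frac{\ell_1}{\varrho}\begin{bmatrix}\bar\eta\\\bar\kappa\end{bmatrix}\Big(z_1+\frac{\ell_2}{d}x_1\Big),\\
\dot z&=-dz-\begin{bmatrix}\ell_2x_1\\0\end{bmatrix}.
\end{align*}
The first matrix is $\bar A$, and~\eqref{eq:Hz} and~\eqref{eq:red} hold. The characteristic polynomial is
\[
\lambda(\lambda+d)\Big[(\lambda+\bar\eta)(\lambda+d)-\frac{\ell_1\ell_2}{d}\Big(\frac{\bar\eta\lambda}{\varrho}+\varrho\Big)\Big].
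\]
When $\ell_1\ell_2=d^2\bar\eta/\varrho$, zero is a multiple root. As in Section~\ref{sub:pf}, arbitrarily small perturbations then have non-constant periodic solutions.\hfill$\blacksquare$

\section{An Application: convergence in a directed network of FitzHugh-Nagumo neurons}\label{sec:app}

We return to the network of $N\ge2$ neurons studied in~\cite{OBM}:
\begin{equation}\label{eq:fhn}
\begin{aligned}
\dot x&=c\,(z+x-\tfrac13x^3+Rx),\\
\dot z&=-c^{-1}(x-a1_N+bz).
\end{aligned}
\end{equation}
Here $x$ and $z$ are the vectors of voltages and recovery variables, the cube is taken entrywise, $R\in\R^{N\times N}$ is the connection matrix, $a\ge0$, and $b,c>0$. Slow recovery corresponds to large $c$. For diffusive coupling, that is, $R1_N=0$, the criterion of~\cite{OBM} requires $b>c^2$. The next result needs only $b$ of order $c$.

\begin{Corollary}\label{cor:fhn}
Let $\nu:=-\mu_2(R^{[2]})-2+2/b$. If $\nu>0$ and
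\[
b>c\,\Big(1+\frac{\|R-R^T\|_2^2}{\nu^2}\Big)^{1/4},
\]
then every solution of~\eqref{eq:fhn} converges to an equilibrium.
\end{Corollary}
\begin{IEEEproof}
The function $|x|^2/c+c|z|^2$ decreases outside a compact set, so all solutions are bounded. The bounds~\eqref{eq:Hz} hold with $\ell_1=c$, $\ell_2=1/c$ and $d=b/c$. We have $h(x)=(a1_N-x)/b$ and
\[
\bar A=c\big((1-1/b)I+R-\diag(x_1^2,\dots,x_N^2)\big).
\]
So~\eqref{eq:red} holds with $\bar\eta=c\nu$ and $\bar\kappa=c\|R-R^T\|_2$. Now apply Theorem~\ref{thm:curl}.
\end{IEEEproof}

The order $c$ cannot be improved. Suppose that $R1_N=0$ and $b<\min\{c,c^2\}$. On the invariant subspace of synchronous states, an equilibrium with voltage $v$ has trace $c(1-v^2)-b/c$. This changes sign transversally at $v^2=1-b/c^2$, where the determinant is $1-b^2/c^2>0$. By the Hopf theorem, there are periodic solutions for some value of $a$, which can be taken non-negative by the odd symmetry of the equations.

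For symmetric $R$, convergence when $b>c$ can also be obtained from a classical energy function, as for the FitzHugh-Nagumo PDE~\cite{CS}. The new content of Corollary~\ref{cor:fhn} is the directed case.

\begin{example}
Take a directed ring of three neurons, with $R=4(P-I)$ and $P$ a cyclic permutation matrix, and let $a=0$ and $c=5$. Then $\mu_2(R^{[2]})=-6$, $\|R-R^T\|_2^2=48$, and $\nu>4$. By Corollary~\ref{cor:fhn}, all solutions converge whenever $b\ge5\sqrt2\approx7.07$.

For these $b$ the network is multistable. Indeed, it has the equilibria $x=\pm\sqrt{3(1-1/b)}\,1_3$, $z=-x/b$, and at both of them $|x|^2/c+c|z|^2$ is a strict Lyapunov function for the linearization. At the origin, two eigenvalues have the sum $5-b/5$. So for $5\sqrt2\le b<25$ the network is not 2-contracting in any metric.
\end{example}

\section{Conclusion}\label{sec:conc}

Convergence of a weakly coupled feedback loop does not require the closed loop to be 2-contracting. It is enough that one sub-system is 2-contracting and one-sided Lipschitz, and that the other is contracting, however slowly. For networks described by Euclidean Jacobian bounds, this leads to an exact description of when weak coupling excludes oscillations.

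Two quantitative questions remain open. The first is the exact power of $\theta$ in the critical loop gain, which for $p=2$ and $\alpha\ge d$ we have placed between one and two. The second is whether the threshold for $p\ne2$ must depend on the dimension.

\begin{thebibliography}{99}
\bibitem{Angeli1} D. Angeli, D. Martini, G. Innocenti, and A. Tesi, ``A small-gain theorem for 2-contraction of nonlinear interconnected systems,'' arXiv:2305.03211, 2023.
\bibitem{Angeli2} D. Angeli, D. Martini, G. Innocenti, and A. Tesi, ``A small-gain criterion for 2-contraction of large scale interconnected systems,'' arXiv:2411.09550, 2024.
\bibitem{AS} D. Angeli and E. D. Sontag, ``Multi-stability in monotone input/output systems,'' \emph{Systems Control Lett.}, vol.~51, 2004.
\bibitem{Aulbach} B. Aulbach, \emph{Continuous and Discrete Dynamics near Manifolds of Equilibria}, Lecture Notes in Math., vol.~1058. Springer, 1984.
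\bibitem{Bullo} F. Bullo, \emph{Contraction Theory for Dynamical Systems}. Kindle Direct Publishing, 2024.
\bibitem{BvdD} S. Busenberg and P. van den Driessche, ``A method for proving the non-existence of limit cycles,'' \emph{J. Math. Anal. Appl.}, vol.~172, 1993.
\bibitem{CS} C. Conley and J. Smoller, ``Bifurcation and stability of stationary solutions of the Fitz-Hugh-Nagumo equations,'' \emph{J. Differential Equations}, vol.~63, 1986.
\bibitem{Games} ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.
\bibitem{Cothren} L. Cothren, F. Bullo, and E. Dall'Anese, ``Online feedback optimization and singular perturbation via contraction theory,'' arXiv:2310.07966, 2023.
\bibitem{Douglas} J. Douglas, ``Solution of the problem of Plateau,'' \emph{Trans. Amer. Math. Soc.}, vol.~33, 1931.
\bibitem{FS} F. Forni and R. Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.
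\bibitem{HL} R. Harvey and H. B. Lawson, ``Calibrated geometries,'' \emph{Acta Math.}, vol.~148, 1982.
\bibitem{LM93} M. Y. Li and J. S. Muldowney, ``On Bendixson's criterion,'' \emph{J. Differential Equations}, vol.~106, 1993.
\bibitem{LM95} M. Y. Li and J. S. Muldowney, ``On R. A. Smith's autonomous convergence theorem,'' \emph{Rocky Mountain J. Math.}, vol.~25, 1995.
\bibitem{MP} A. Matveev and A. Pogromsky, ``Contraction theory: Hausdorff--Riemann measures as set-based Lyapunov functions,'' arXiv:2603.02797, 2026.
\bibitem{Muld} J. S. Muldowney, ``Compound matrices and ordinary differential equations,'' \emph{Rocky Mountain J. Math.}, vol.~20, 1990.
\bibitem{OBM} R. Ofir, F. Bullo, and M. Margaliot, ``A sufficient condition for 2-contraction of a feedback interconnection,'' arXiv:2408.12790, 2024.
\bibitem{Series} R. Ofir, M. Margaliot, Y. Levron, and J.-J. Slotine, ``A sufficient condition for $k$-contraction of the series connection of two systems,'' \emph{IEEE Trans. Automat. Control}, vol.~67, 2022.
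\bibitem{Lurie} R. Ofir, A. Ovseevich, and M. Margaliot, ``Contraction and $k$-contraction in Lurie systems with applications to networked systems,'' \emph{Automatica}, vol.~159, 2024.
\bibitem{Smith} R. A. Smith, ``Some applications of Hausdorff dimension inequalities for ordinary differential equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~104, 1986.
\bibitem{Wu} C. Wu, I. Kanevskiy, and M. Margaliot, ``$k$-contraction: Theory and applications,'' \emph{Automatica}, vol.~136, 2022.
\end{thebibliography}

\end{document}
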